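# A Polynomial Time Approximation Scheme for the Ring Spur Assignment Problem in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Ring Spur Assignment Problem (RSAP), each node is placed on a local ring of at most $R$ nodes or is attached to such a ring by a spur, and a tertiary ring must meet every local ring. We consider instances in which the nodes are points in the plane, any two nodes may be linked, and a link costs its length, multiplied by a penalty $b\ge1$ if it is a spur. For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm that finds a solution within a factor $1+\varepsilon$ of the optimum. Both $R$ and $b$ are part of the input, and the ring bound is never exceeded. When spurs are forbidden, the result holds in every fixed dimension. The algorithm is a geometric dynamic program that stores a price for each ring, rather than its load, and only an amortised constant number of bits about its position.

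**Keywords:** Survivable Network Design, Hierarchical Rings, Approximation Scheme, Lagrangian Relaxation

## 1 Introduction

Optical networks are often built from small self healing rings joined by a backbone ring. The two levels compete: small local rings are cheap, but the backbone must then visit more places. Carroll et al. (2013) model this trade-off as the Ring Spur Assignment Problem (RSAP). They prove that it is NP-hard and solve instances of moderate size by branch-and-cut.

In this paper we ask how close to the optimum an efficient algorithm can be guaranteed to come. Some restriction on the network is needed, since their reduction shows that deciding whether a ring only solution exists in an arbitrary graph is NP-complete. We study the geometric design problem, in which every link is available at its Euclidean length. This problem still contains the Euclidean Travelling Salesman Problem (TSP).

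We show that it has a polynomial time approximation scheme (PTAS) in the plane, for an arbitrary ring bound and any spur penalty $b\ge1$. The ring only problem has a PTAS in every fixed dimension. The degree of the polynomial does not depend on $R$ or $b$. It depends very heavily on $\varepsilon$, so the result settles approximability and is not a practical method.

The difficulty lies in the ring bound. A dynamic program over a dissection of space seems to need the load and the entry points of every ring that visits a cell. For capacitated vehicle routing, storing such information has led to quasi-polynomial running times. We remove the difficulty in three steps.

1. Large groups of nearby rings of similar length are merged, and are cut apart again at the end. This leaves $O_\varepsilon(\log n)$ tours per cell.
2. The entry points of all these tours are moved so that together they have a description of $O_\varepsilon(\log n)$ bits. Counting pairs of crossings shows that the errors do not accumulate over the levels.
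3. Exact loads are kept for only a constant number of tours. The others are controlled by Lagrangian prices, which do not change from one level to the next. A ring can then become overloaded only in cells that the tertiary ring visits, where it is cheap to split.

The remainder of the paper is arranged as follows. Section 2 states the problem and the main theorem, and Section 3 reviews related work. Section 4 gives a relaxed formulation and Section 5 the algorithm. Section 6 proves the performance guarantee and Section 7 concludes. The Appendix contains complementary hardness results.

## 2 The Euclidean Ring Spur Assignment Problem

**Instance:**

- a set $V$ of $n\ge6$ distinct rational points of $\mathbb R^d$, called nodes, in which each pair $u,v$ forms an edge of length $\|u-v\|$,
- an integer ring bound $R\ge3$,
- a spur penalty $b\in[1,\infty]$, where $b=\infty$ means that spurs are forbidden.

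**Problem:** Choose node disjoint cycles, the *local rings*, each with between $3$ and $R$ nodes. Join every other node by a *spur* edge to a node of a local ring. Choose a simple cycle on at least three ring nodes, the *tertiary ring*, that contains a node of every local ring. Minimise the total length of the local and tertiary rings plus $b$ times the total length of the spurs.

This is the objective of Carroll et al. (2013). They choose $b$ so that a ring only solution is preferred whenever there is one. In a complete graph with $R\ge4$, that convention is the case $b=\infty$. An instance is infeasible only if $b=\infty$, $R=3$ and $3\nmid n$.

**Theorem 2.1.** *Fix $d\ge2$ and $\varepsilon>0$. There is a deterministic polynomial time algorithm which, given a feasible instance $(V,R,b)$ with $d=2$ or $b=\infty$, returns a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

It suffices to obtain the factor $1+O(\varepsilon)$. We assume that $R\le n$ and that $\varepsilon$ is a power of $1/2$, sufficiently small in terms of $d$. The notation $O(\cdot)$ hides factors that depend only on $d$. The notation $O_\varepsilon(\cdot)$ and the words *constant* and *polynomial* also allow dependence on $\varepsilon$. We use the following constants:
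$$K=\varepsilon^{-2d},\quad \kappa=6dK,\quad \alpha=d(2\kappa+6),\quad \gamma=\varepsilon/\alpha,\quad A=\alpha(\gamma^{-2}+2)+1,$$
$$h=\lceil\log_2(2A/\varepsilon^2)\rceil,\quad H=h/\varepsilon,\quad P=A+\alpha2^{dH+1},$$
$$N=\alpha2^{(d+1)H},\quad N_1=N(4/\varepsilon)^d,\quad N_2=H2^{dH}N_1 .$$

A *tour* $C$ is a cyclic sequence of distinct nodes. It has $|C|$ nodes and length $w(C)$. A positive integer $k$ is *admissible* if it is a sum of integers from $[3,R]$. It is then a sum of $\lceil k/R\rceil$ such integers.

The *residue* of $k$ is the pair $(\min\{k,6\},\,k\bmod3)$. It determines whether $k$ is admissible. The residue of a sum is determined by the residues of its terms.

**Lemma 2.2.** *At a loss of a factor $1+O(\varepsilon)$, we may assume that the nodes lie in $(\mathbb Z+\frac12)^d$, that their pairwise $\ell_\infty$ distances are at least $2^H$, and that $\mathrm{OPT}\le\Omega$ for a known $\Omega=O_\varepsilon(n^5)$.*

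*Proof.* By trying polynomially many scalings we may assume $1/2\le\mathrm{OPT}\le1$. Put $b'=n^3/\varepsilon$.

Suppose that $b'<b<\infty$. Form the components of the graph that joins nodes at distance at most $1/b$. Every optimal spur lies within a component. Dilate each component about one of its nodes by $b/b'$, so that its diameter is at most $n/b'$. Translate the components in turn, each by $O(n^2/b')$, so that they are more than $2/b'$ apart. Replace $b$ by $b'$. Spurs within components keep their cost, and no solution of cost at most $2$ has any other spur. The at most $2n$ ring edges of a solution change in length by $O(n^3/b')=O(\varepsilon)$ in total.

Now $b\le b'$ or $b=\infty$. Move the nodes to distinct points of a grid of spacing $\delta=\varepsilon^2/n^5$, each by $O(n\delta)$. The cost of any solution changes by $O(\varepsilon)$. Finally, scale $\delta$ to $2^H$ and translate. $\square$

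**The dissection.** Let $\Lambda_0=\lceil\log_2(4\Omega/\varepsilon)\rceil$. The diameter of $V$ is at most $\mathrm{OPT}$, so we may take $V\subset[0,2^{\Lambda_0-1}]^d$. Choose $\Lambda$ uniformly from $\{\Lambda_0,\dots,\Lambda_0+H-1\}$ and then $a$ uniformly from $\{0,\dots,2^{\Lambda-1}-1\}^d$. The *root* is $[0,2^\Lambda]^d-a$. Repeated halving divides it into *cubes* of *level* $j$ and side $2^j$, for $0\le j\le\Lambda$.

A *box* is a cube whose level is congruent to $\Lambda$ modulo $H$. The boxes form a tree in which every non-leaf box has $2^{dH}$ *children*. A leaf contains at most one node.

A *grid hyperplane* $\Gamma$ is obtained by fixing one coordinate at an integer. We only consider those that separate two nodes. The level of $\Gamma$ is the largest level of a cube with a facet in $\Gamma$. The dissection of the other $d-1$ coordinates divides $\Gamma$ into *faces* of level $j$, for every $j$. Conditional on $\Lambda$ and on these faces,
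$$\Pr[\text{level of }\Gamma\ge j]\le2^{-j}.\tag{1}$$
Divide each unit facet into parts of side $\varepsilon$. The centres of the parts are the *gates*. Finally, put $L=KN_2\Lambda=O_\varepsilon(\log n)$.

## 3 Related Network Design Problems

Work on the RSAP has concentrated on integer programming. Carroll et al. (2011, 2013) give formulations and valid inequalities, and Monemi and Gelareh (2017) give a smaller and stronger model. Branch-and-cut algorithms are also known for the Ring Star Problem (Labbé et al., 2004) and the ring/$\kappa$-rings problem (Rodríguez-Martín et al., 2016). We know of no earlier approximation scheme for the Euclidean RSAP, even for a fixed ring bound.

The closest approximation results concern unit demand capacitated vehicle routing, in which tours of bounded size meet at a depot. For arbitrary capacity, Das and Mathieu (2015) give a quasi-polynomial scheme in the plane, and Jayaprakash and Salavatipour (2023) give one for doubling metrics. Sitters (2025) reduces the running time in the plane to $n^{O_\varepsilon(\log\log n)}$. Our theorem does not apply to that problem, because we rely on being able to extend the tertiary ring. On the other hand, we must choose the tertiary ring together with the local rings, and we must respect a lower bound on ring size.

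We use several known ideas. The shifted dissection and bottom-up patching are due to Arora (1998). The distance profiles of Section 4.1 are those of Arora et al. (1998). Cutting a tour into short pieces goes back to Haimovich and Rinnooy Kan (1985), and Das and Mathieu (2015) restore capacity by removing points from overloaded tours. Objects cut at too high a level are treated separately by Cohen-Addad et al. (2021). Kisfaludi-Bak et al. (2021) adapt the spacing of portals to the number of crossings, whereas we adapt it to their spread.

Our use of prices rests on the principle that a separable problem with few coupling constraints has a small duality gap (Aubin and Ekeland, 1976). Here it has to be applied recursively, in every box.

## 4 A Relaxed Formulation

We define relaxed solutions, called plans. We show that a plan can be repaired into a solution, and that a cheap plan exists.

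### 4.1 Spur estimates

This subsection is needed only when $b<\infty$, so here $d=2$. Put $m=\Lambda/\varepsilon$. A box $W$ of side $\sigma_W$ has $4m$ equally spaced *portals* on its boundary, including its corners. Given the set $S$ of ring nodes, define two functions on the portals $q$ of $W$, rounding each value up to a multiple of $\sigma_W/m$.

- For a leaf, $\mathrm{in}_W(q)$ is the distance from $q$ to $S\cap W$. Otherwise it is the minimum of $\|q-q'\|+\mathrm{in}_{W'}(q')$ over the portals $q'$ of the children $W'$.
- For the root, $\mathrm{out}_W(q)=\infty$. Otherwise it is the minimum of $\|q-q'\|+\mathrm{out}_U(q')$ over the portals of the parent box $U$, and of $\|q-q'\|+\mathrm{in}_{W'}(q')$ over the portals of the siblings $W'$.

For a node $v\notin S$ in the leaf $W$, let $e(v)=\min_q(\|v-q\|+\mathrm{out}_W(q))$.

**Lemma 4.1.** *We have $e(v)\ge\operatorname{dist}(v,S)$. For fixed $S$, $\mathbb E\,e(v)\le(1+O(\varepsilon))\operatorname{dist}(v,S)$. For each box, the pair $(\mathrm{in}_W,\mathrm{out}_W)$ belongs to an explicit set of polynomial size.*

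*Proof.* The first claim is the triangle inequality.

Let $u\in S$ be nearest to $v$. Bend the segment $vu$ through the nearest portal of each box that contains exactly one of its ends. This shows $e(v)\le\|v-u\|+O(\sigma^*/m)$, where $\sigma^*$ is the largest side of such a box. By (1), $\mathbb E[\sigma^*\mid\Lambda]=O(\Lambda\|v-u\|)$, which gives the second claim.

Each function is either identically infinite, or is $O(2^\Lambda)$ and changes by at most one rounding unit between consecutive portals. There are $O(m2^\Lambda3^{4m})$ such functions. $\square$

### 4.2 Plans

A list of at most $2L$ gates on one hyperplane is *compact* if its members can be written as $y_0+gz_1,\ y_0+gz_2,\dots$, where $y_0$ is a gate, $g\in[\varepsilon,2^\Lambda]$ is a power of two, and the $z_k$ are integer vectors with
$$\sum_k\|z_k\|_1\le6L/\varepsilon .$$
There are $2^{O(L/\varepsilon)}$ such sequences of vectors, so there are polynomially many compact lists. Sublists and reorderings of compact lists are compact.

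If a tour has nodes both inside and outside a box $W$, its *runs* in $W$ are its maximal sequences of consecutive nodes in $W$. A *plan* consists of the following.

**(P1)** A set $S\subseteq V$, equal to $V$ if $b=\infty$, is partitioned into tours of at least three nodes. Each is labelled *plain*, *bundle* or *scrap*. Bundles and scrap tours have admissible size. A further tour $T$, on at least three nodes of $S$, meets all these tours.

**(P2)** Plain tours and bundles are called *tracked*. Each tracked tour $C$ has a *home*, which is a non-leaf box containing its nodes. No box is home to more than $N_2$ tours. We write $\sigma_C$ for the side of the children of the home.

**(P3)** A child of the home of a plain tour $C$ is *soft* for $C$ if it contains a node of $T$ and at least six nodes of $C$. Let $M_C$ be the number of soft children and put
$$B_C=R-3M_C-(\text{number of nodes of }C\text{ outside its soft children}).$$
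We require $B_C\ge3M_C$.

**(P4)** In each box $W$, the tour $T$ and each tracked tour have at most $\kappa$ runs, and the scrap tours have at most $\kappa$ runs in total. Every run has a start *anchor* and an end anchor. An anchor is the centre of $W$ or a gate on its boundary. On each facet of $W$, the anchors of the tracked tours form a compact list.

For a soft child $W$ put $X_{C,W}=|C\cap W|-3$, and let $X_C$ be the sum of these numbers. Then $|C|\le R$ if and only if
$$X_C\le B_C.\tag{2}$$
A plan need not satisfy (2). It is *exact* if all its plain tours do. When $M_C=0$, (2) follows from (P3).

Replace each edge $uv$ of a tour by the following polygonal path. It leaves $u$ and passes through the end anchors of the runs ending at $u$, in increasing order of level. It then passes through the start anchors of the runs starting at $v$, in decreasing order of level, and reaches $v$. The resulting *anchored length* of the tour is at least its true length.

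The set $\Pi$ of *prices* consists of $0$ and the numbers $(1+1/P)^k/n$ for $k=0,1,\dots$, up to the first that exceeds $P2^\Lambda$. Thus $|\Pi|=O_\varepsilon(\log n)$. For a bundle $C$, let $\pi_C$ be the least price that is at least $2d\sigma_C/R$. Then $\pi_C\le4d\sigma_C/R$.

The *cost* $c$ of a plan is the sum of:

- the anchored lengths of $T$ and of the tracked tours,
- three times the anchored lengths of the scrap tours,
- $b\,e(v)$ for each $v\notin S$,
- a fee $N\sigma_C+\pi_C|C|$ for each bundle,
- a fee $f_C=\sigma_C(\varepsilon M_C+A)$ for each plain tour.

In computations, each irrational term is rounded up to $O_\varepsilon(\log n)$ binary places. This adds at most $\varepsilon\,\mathrm{OPT}$ and we ignore it.

### 4.3 Repairing a plan

For a plain tour with $M_C\ge1$, let $D_C$ be the least number of terms $X_{C,W}$ whose deletion reduces their sum to at most $B_C$. Put
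$$\rho_C=\alpha\sigma_C\,(D_C+X_C/B_C),$$
and put $\rho_C=0$ if $M_C=0$. The *repaired cost* $\hat c$ is obtained from $c$ by replacing each fee $f_C$ by $\rho_C$.

**Lemma 4.2.** *Any plan can be converted in polynomial time into an RSAP solution of cost at most $\hat c$.*

*Proof.* The set of ring nodes will be $S$, so Lemma 4.1 pays for the spurs. We add detours to $T$ and shortcut it to a simple cycle at the end.

*Scrap tours.* Cut a scrap tour $C$ into paths of $3$ to $R$ nodes and close each path. The resulting rings have total length at most $2w(C)$. A detour of $T$ around $C$ meets them all and costs $w(C)$.

*Bundles.* Write $\sigma=\sigma_C$. Cut the bundle into $k=\lceil|C|/R\rceil$ paths of $3$ to $R$ nodes and close them. By (P4), at most $\kappa2^{dH}$ of the paths meet two children of the home. Closing one of these costs at most $\sqrt d\,2^H\sigma$, and closing any other costs at most $\sqrt d\,\sigma$.

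Starting at a node of $T$ on $C$, make a detour through one node of each new ring, taking the children one at a time. This costs at most $\sqrt d\,\sigma k+(2^{dH}+1)\sqrt d\,2^H\sigma$. The total increase is at most $N\sigma+2d\sigma|C|/R$, which the fee covers.

*Plain tours.* Suppose that $C$ violates (2). Then $M_C\ge1$, so $R\ge6$ by (P3). Treat each of the $D_C$ soft children $W$ in the definition of $D_C$ as follows. If $C$ lies wholly in $W$, regard it as one run and a closing edge.

Keep three nodes of $C\cap W$ on $C$, including a node of $T$ if $C\cap W$ has one, and shortcut the others. The runs in $W$ are thereby replaced by connections of total length at most $(\kappa+3)\sqrt d\,\sigma$.

The $X_{C,W}\ge3$ removed nodes lie on a path whose length exceeds that of the old runs by at most $\kappa\sqrt d\,\sigma$. Their number is admissible, since $R\ge6$. Cut this path into $\lceil X_{C,W}/R\rceil$ rings. Since $T$ has a node in $W$, closing such a ring and making $T$ visit it costs at most $3\sqrt d\,\sigma$.

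The increase for $W$ is at most $\alpha\sigma(1+X_{C,W}/B_C)$, so the total increase is at most $\rho_C$. What remains of $C$ has between $3$ and $R$ nodes and still meets $T$. $\square$

The next lemma shows that it is enough to enforce (2) in expectation, with a linear penalty, provided that the children behave independently.

**Lemma 4.3.** *Fix $B_C$ and the $M_C\ge1$ soft children of $C$. Suppose that the $X_{C,W}$ are independent non-negative random variables, and put $t_C=(\mathbb EX_C-B_C)^+/B_C$. Then*
$$\mathbb E\rho_C\le f_C-\sigma_C+P\sigma_Ct_C .$$

*Proof.* We omit the index $C$, so that $\mathbb EX\le(1+t)B$. First delete the terms larger than $\gamma^2B$. Their expected number is at most $(1+t)\gamma^{-2}$.

The sum $X'$ of the other terms has mean at most $(1+t)B$. By independence, its variance is at most $\gamma^2(1+t)B^2$. Hence
$$\mathbb E(X'-B)^+\le(t+\gamma(1+t))B .$$
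Now delete the $\lceil M(X'-B)^+/B\rceil$ largest remaining terms, or all of them if there are fewer. The sum left is at most $B$. Therefore
$$\mathbb E[D+X/B]\le\gamma M+\gamma^{-2}+2+t\,(\gamma^{-2}+2M+1).$$
Multiply by $\alpha\sigma$ and use $M\le2^{dH}$. $\square$

### 4.4 Existence of a cheap plan

**Theorem 4.4.** *Let $d=2$ or $b=\infty$. For some $\Lambda$ and $a$ there is an exact plan of cost at most $(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* We start from an optimal solution, with tertiary ring $T$, and construct a plan whose expected cost satisfies the bound. The set $S$ of ring nodes does not change, so Lemma 4.1 accounts for the spurs.

**Step 1: bundles and homes.** The *rank* of a local ring $C$ is the integer $i$ with $\varepsilon2^{i-1}<w(C)\le\varepsilon2^i$. We have $H\le i\le\Lambda-1$. Mark one node on each ring.

For each $i$, take a fixed grid of side $\varepsilon2^i$, independent of the dissection. If a cell contains the marked nodes of $k\ge N$ rings of rank $i$, merge these rings into one bundle of rank $i$, by adding a tour of the marked nodes and shortcutting. Any $k$ points in a cube of side $x$ lie on a tour of length $O(k^{1-1/d}x)$ (Few, 1955). As $N\ge\varepsilon^{-d}$, merging increases the length by a factor $1+O(\varepsilon)$.

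The unmerged rings are plain. We call the bundles and plain tours *base tours*. A base tour of rank $i$ has diameter $O(\varepsilon2^i)$. If it comes within distance $\sqrt d$ of an axis-parallel cube of side $2^i$, its marked nodes lie in the concentric cube of side $3\cdot2^i$. Counting grid cells gives:

$(*)$ At most $N_1$ base tours of rank $i$ come within distance $\sqrt d$ of any axis-parallel cube of side $2^i$.

Call a base tour of rank $i$ *bad* if it does not lie in a single cube of level $i$, or if one of $i-h+1,\dots,i-1$ is the level of a box. These events have probability $O(\varepsilon)$ and at most $h/H=\varepsilon$ respectively. The bad tours will become scrap. Their expected length is $O(\varepsilon)\mathrm{OPT}$.

The other base tours are *good* and will be tracked. The home of a good tour of rank $i$ is the smallest box of level at least $i$ that contains it. By $(*)$, (P2) holds. Since plain tours have at most $R$ nodes, (2) and (P3) hold as well.

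For a good tour $C$ we have $\sigma_C\le2^{i-h}$, so each ring in it has length at least $A\sigma_C/\varepsilon$. A plain tour has nodes in $O(1+w(C)/\sigma_C)$ children of its home, so $f_C=O(\varepsilon)w(C)$. A bundle made from $k\ge N$ rings has fee at most $(1+4d)k\sigma_C$, which is at most $\varepsilon$ times their length. The fees therefore total $O(\varepsilon)\mathrm{OPT}$. It remains to establish (P4).

**Step 2: a routing graph.** The vertices of the graph $G$ are the centres of all cubes, a separate vertex for each node, and two copies of each gate, one for each unit cube that it borders. The edges have their Euclidean lengths and are of three kinds:

- edges between any two vertices of the same unit cube, that is, among its centre, its gate copies and its node,
- *crossings*, which join the two copies of a gate,
- *tree edges*, which join the centre of a cube of level $j$ to the centre of the cube of level $j+1$ containing it.

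A vertex *belongs* to a cube $W$ if it was created for $W$ or for a smaller cube inside $W$. The only edges that leave $W$ are the crossings on its boundary and the single tree edge above $W$.

An edge $uv$ of a tour meets $\|u-v\|_1$ grid hyperplanes. Draw it in $G$ by following the unit cubes that it traverses, ordering simultaneous intersections arbitrarily, and using the nearest gate on each unit facet. Draw $T$ and the base tours in this way. The drawing does not depend on the dissection, has $O(\mathrm{OPT})$ crossings, and increases lengths by a factor $1+O(\varepsilon)$.

We modify the following *objects* separately: $T$, each good tour, and the union of the bad tours. Each is a multigraph on $G$ with even degrees. Our modifications keep degrees even, never disconnect a component, and add no edge at a node vertex.

**Step 3: patching.** Let $Y$ be a multiset of gates on a grid hyperplane $\Gamma$. Define $Y\supseteq Y^0\supseteq Y^1\supseteq\cdots$ as follows. To obtain $Y^j$ from the preceding multiset, consider each face of level $j$. If it contains $k>K$ points, delete all but one, and say that the face *collapses* with $k$ points. The values $k$ sum to at most $2|Y|$ over all collapses. The procedure does not depend on the level of $\Gamma$.

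Suppose that $\Gamma$ has level $i$. For $T$ or a good tour, let $Y$ be its own crossings of $\Gamma$. For the union of the bad tours, let $Y$ be the crossings of *all* base tours. In every case $Y$ is independent of the dissection.

Consider each face $I$ that is maximal among the collapsed faces of level at most $i$ and is crossed by the object. It contains exactly one point $y$ of $Y^i$. On each side of $\Gamma$, let $\tau_I$ be the tree that joins the points of $Y\cap I$ to the centres of their unit cubes, and from there by tree edges to the centre of the cube with facet $I$. Modify the object as follows.

1. Replace its crossings in $I$ by one or two crossings at $y$, preserving the parity of their number.
2. Add the two trees $\tau_I$.
3. Double some edges of the trees to make all degrees even. This is possible because each tree contains an even number of odd vertices.

We bound the length of $\tau_I$. The corresponding tree for $k>K$ points in a face of level $j$ has length at most
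$$\sqrt d\,\min\{k,(2^j/\varepsilon)^{d-1}\}+\sum_{l<j}\sqrt d\,2^l\min\{k,2^{(d-1)(j-l)}\}
=O(k^{1-1/d}2^j/\varepsilon)=O(\varepsilon k2^j),$$
where we used $\min\{x,x'\}\le x^{1-1/d}x'^{1/d}$.

The tree $\tau_I$ is covered by these trees, taken over the collapses inside $I$, including that of $I$. Indeed, the path from a point is covered up to the first collapsed face that contains it. The path from the survivor of that face is covered up to the next collapsed face, and so on.

A collapse of level $j$ is charged only if $i\ge j$. By (1), the expected length added is $O(\varepsilon|Y|)$. Summed over all objects and hyperplanes, this is $O(\varepsilon)\mathrm{OPT}$. The trees contain no crossings, so different hyperplanes do not interfere.

Each object now crosses $\Gamma$ only at the points of its multiset $Y^i$, and at most twice per point. There are at most $K$ such points in each face of level $i$.

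**Step 4: compaction.** Fix $\Gamma$, and let $Y_C$ be the original multiset of crossings of the base tour $C$. Let $Z^j$ be the disjoint union of the $Y_C^j$ over all base tours of rank greater than $j$. Then $Z^0\supseteq Z^1\supseteq\cdots$, and these multisets do not depend on the level of $\Gamma$. By $(*)$, a face of level $j$ contains at most $KN_1\Lambda\le L$ points of $Z^j$.

A good tour crosses only hyperplanes of level less than its rank. Hence, if $\Gamma$ has level $j$, all remaining crossings of good tours are at points of $Z^j$.

In that case, consider a face $I$ of level $j$ containing $k\ge1$ points of $Z^j$. Choose $y_0$ among them to minimise
$$\Delta=\sum_{y\in Z^j\cap I}\|y-y_0\|_1 .$$
Let $g$ be the largest power of two not exceeding $\varepsilon\max\{1,\Delta/L\}$. Then $\varepsilon\le g\le2^j$ and $\Delta\le2gL/\varepsilon$.

Divide $I$ into parts of side $g$, and let $y^*$ be the lexicographically first gate in the part containing $y$. We have $y^*-y_0^*\in g\mathbb Z^d$ and
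$$\sum_y\|y^*-y_0^*\|_1\le\Delta+Ldg\le3gL/\varepsilon .$$
So the list containing each $y^*$ twice is compact.

Move each crossing of a good tour from $y$ to $y^*$, adding a connecting path on each side of $\Gamma$. If $g\le1$, the path is one edge within a unit cube. Otherwise it uses unit cube centres and tree edges inside the adjacent cube of side $g$. In both cases its length is $O(g)$. Nothing moves if $g=\varepsilon$, and otherwise $g\le\varepsilon\Delta/L$. The length added at $I$ is therefore
$$O(\varepsilon k\Delta/L)=O(\varepsilon/L)\sum_{y,y'\in Z^j\cap I}\|y-y'\|_1 .\tag{3}$$

Call two points *partners* if, for some $j$, both lie in $Z^j$ and in the same face of level $j$. This requires $d2^j\ge\|y-y'\|_1$. By (1) and (3), the expected contribution of a pair of partners, summed over all $j$, is at most
$$O(\varepsilon/L)\sum_{j:\ d2^j\ge\|y-y'\|_1}2^{-j}\|y-y'\|_1=O(\varepsilon/L).$$

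To count the pairs, let $j(y)$ be the last index with $y\in Z^{j(y)}$. If $y$ and $y'$ are partners and $j(y)\le j(y')$, then $y'$ lies in $Z^{j(y)}$ and in the same face of level $j(y)$ as $y$. So there are at most $L|Z^0|$ pairs. The expected length added on $\Gamma$ is $O(\varepsilon|Z^0|)$, and the total over all hyperplanes is $O(\varepsilon)\mathrm{OPT}$.

**Step 5: reading off the plan.** Take an Euler tour of each component of each object and list its nodes in order. The node sets of $T$ and of the good tours are unchanged. Each scrap tour is a union of original rings, so it has admissible size and meets $T$.

Fix a box $W$ and an object. The object has at most $2K$ crossings on each facet of $W$. The tree edge above $W$ is used only by modifications on the $2d$ hyperplanes bounding $W$. For each of these it is used at most twice in Step 3 and at most $2K$ times in Step 4. So at most $12dK=2\kappa$ edges of the object leave $W$, and it has at most $\kappa$ runs in $W$.

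For each run, take the last edge of the Euler tour that enters $W$ before the first node of the run, and the first edge that leaves $W$ after its last node. The ends of these two edges that belong to $W$ are the anchors. Distinct anchors in $W$ use distinct edges of the multigraphs. The anchors of tracked tours on a facet thus form a sublist of a compact list from Step 4, which proves (P4).

Between consecutive nodes, the anchors occur along the Euler tour in the order prescribed in Section 4.2. Anchored lengths are therefore at most the lengths of the Euler tours. Adding the bounds of Steps 1 to 4 completes the proof. $\square$

## 5 A Dynamic Programming Algorithm

Throughout this section $\Lambda$ and $a$ are fixed.

### 5.1 Interfaces and joins

A *visitor* of a box $W$ is a tracked tour that has a node in $W$ and whose home strictly contains $W$. Its *load* is its number of nodes in $W$. There are at most $N_2\Lambda\le L$ visitors. A visitor is *counted* if the child of its home that contains $W$ has no node of $T$.

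**Lemma 5.1.** *In any plan, a box has at most $N_2$ counted visitors.*

*Proof.* The home of a tour contains a node of $T$, by (P1). So the home of every counted visitor of $W$ is the smallest box that contains both $W$ and a node of $T$. Now apply (P2). $\square$

The *trace* of a tour in $W$ lists the anchor pairs of its runs, or states that the tour lies wholly inside or wholly outside $W$. It also gives the residue of its number of nodes in $W$, and a bit saying whether one of these nodes is on $T$. An *interface* for $W$ consists of:

1. the functions $\mathrm{in}_W$ and $\mathrm{out}_W$, if $b<\infty$,
2. the trace of $T$,
3. the anchors, residue and bit of each scrap run,
4. a list of the traces of the visitors, at most $N_2$ of which are marked as counted and have their exact loads recorded.

We require interfaces to respect (P4). There are polynomially many of them. Item 1 is covered by Lemma 4.1. Items 2 and 3 and the recorded loads involve a constant number of polynomially bounded quantities. Each visitor needs a constant number of further bits, which include the facet of each of its anchors. The positions of these anchors are then given by $2d$ compact lists.

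Let $U$ be a non-leaf box with interface $s$. A *join* $J$ specifies:

- an interface $s_W$ for each child $W$,
- at most $N_2$ *new* tours with home $U$, each plain or a bundle,
- for each child, which visitors of $U$ and which new tours are its visitors, listed in the order inherited from $s$ with the new tours last,
- for $T$, for each tracked tour and for the scrap, how the runs in the children are concatenated into runs in $U$ or into closed tours. Consecutive runs must come from different children.

A join must pass the following checks.

- The recurrences of Section 4.1 hold, and the traces, scrap runs and recorded loads in $s$ agree with those of the children.
- If $T$ or a tracked tour is closed, the cycle uses all its runs. If it lies wholly in one child, it is absent from the others.
- Each new tour lies wholly in $U$. New tours and closed scrap tours satisfy (P1), and new plain tours satisfy (P3).
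- Visitors of $U$ keep their marks. A new tour is counted in exactly those of the children it visits that have no node of $T$.

These checks use only the interfaces. In particular, if a child is not soft for a new plain tour $C$, then $C$ is counted there or has fewer than six nodes there. Thus $J$ determines $M_C$ and $B_C$. A join consists of a constant number of interfaces and $O_\varepsilon(L)$ further bits, so there are polynomially many joins.

At a leaf, an interface is allowed if it correctly describes one of the possible situations. Either the leaf is empty, or its node is a spur node, or its node forms a run of exactly one tracked or scrap tour and possibly a run of $T$. At the root we require that there are no visitors or scrap runs, that $\mathrm{out}\equiv\infty$, and that $T$ lies wholly inside and has at least three nodes.

A *partial plan* $Q$ for $(U,s)$ is a consistent choice of joins at $U$ and at all non-leaf boxes below it, with allowed interfaces at the leaves. A partial plan for the root assembles into a plan. By Lemma 5.1, every plan arises in this way.

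Let $\ell(Q)$ be the vector of loads of the visitors of $U$. The cost $c(J)$ of a join consists of the segments between anchors that it determines, with weight three for scrap, the fees $f_C$ of its new plain tours, and the terms $N\sigma_C$ of its new bundles. The cost of a leaf consists of the segments at its node, with the same weights, or of the term $b\,e(v)$.

Let $c(Q)$ be the sum of the costs of the joins and leaves of $Q$, plus $\pi_C|C|$ for each bundle whose home is $U$ or lies below it. Define $\hat c(Q)$ by replacing each $f_C$ by $\rho_C$. At the root these definitions agree with Section 4.

### 5.2 Prices

The table has an entry $F(U,s,p)$ for each box $U$, interface $s$ and vector $p$ that assigns a price in $\Pi$ to each visitor. At a leaf it is $c(Q)+p\cdot\ell(Q)$ for the unique partial plan $Q$.

For a join $J$ at a non-leaf box, let $\mathcal N$ be the set of new plain tours with $M_C\ge1$. Given $\lambda\in\Pi^{\mathcal N}$, define the price vector $p_W^\lambda$ of a child $W$ as follows. A visitor of $U$ keeps its price. A new bundle $C$ has price $\pi_C$. A new plain tour $C$ has price $\lambda_C$ if $W$ is soft for it, and price $0$ otherwise. Put
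$$\Phi(J,\lambda)=c(J)+\sum_WF(W,s_W,p_W^\lambda)-\sum_{C\in\mathcal N}\lambda_C(B_C+3M_C),$$
$$F(U,s,p)=\min_J\ \max_{\lambda\in\Pi^{\mathcal N}}\Phi(J,\lambda).\tag{4}$$
The entry is infinite if there is no partial plan.

The value of an entry does not change when the visitors are permuted together with their prices. It therefore suffices to store entries in which $p$ is non-decreasing. For each interface there are at most $\binom{L+|\Pi|}{L}\le2^{L+|\Pi|}$ such vectors, which is a polynomial number. Since $|\mathcal N|\le N_2$, the whole table can be computed in polynomial time.

### 5.3 The algorithm

1. Round the instance by Lemma 2.2.
2. For every $\Lambda$ and $a$, compute the table. Select the smallest root entry over all these choices and call its value $F^*$.
3. From this entry, extract a plan with $\hat c\le F^*$, as described in Lemmas 6.2 and 6.3 below.
4. Repair the plan by Lemma 4.2.

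We run these steps for each scaling tried in Lemma 2.2 and return the solution that is cheapest in the original instance.

## 6 Approximation Results

We show that the table gives a lower bound on the cost of every exact plan, and an upper bound on the repaired cost of a plan that we can find.

**Lemma 6.1.** *Let $Q$ be a partial plan for $(U,s)$ in which all plain tours with home in or equal to $U$ satisfy (2). Then $F(U,s,p)\le c(Q)+p\cdot\ell(Q)$ for every $p$.*

*Proof.* This is clear at a leaf. Otherwise let $J$ be the join of $Q$ at $U$. By induction on the children, for every $\lambda$,
$$\Phi(J,\lambda)\le c(Q)+p\cdot\ell(Q)+\sum_{C\in\mathcal N}\lambda_C(X_C-B_C).$$
The last sum is not positive. $\square$

**Lemma 6.2.** *For every finite entry there is a random partial plan $Q$ for $(U,s)$ with*
$$\mathbb E[\hat c(Q)+p\cdot\ell(Q)]\le F(U,s,p).$$

*Proof.* We use induction, the leaves being immediate. Let $J$ attain the minimum in (4), and let $\sigma$ be the side of the children. For each $\lambda\in\Pi^{\mathcal N}$ and each child $W$, let $Q_W^\lambda$ be the random partial plan for the entry $F(W,s_W,p_W^\lambda)$. Let $\mu_C(\lambda)\ge0$ be the expectation of $X_C$ when these partial plans are used.

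For $y$ in the product of the intervals $[0,P\sigma/B_C]$, $C\in\mathcal N$, define
$$\psi(\lambda,y)=\sum_{C\in\mathcal N}(y_C-\lambda_C)(\mu_C(\lambda)-B_C).$$
Given $y$, round each coordinate up to a price $\lambda_C$. Then
$$0\le\lambda_C-y_C\le\max\{1/n,\ y_C/P\}\le\sigma/B_C .$$
As $\mu_C(\lambda)\ge0$, we obtain $\psi(\lambda,y)\le|\mathcal N|\sigma$.

The function $\psi$ is affine in $y$. By the minimax theorem there is a probability distribution $\theta$ on $\Pi^{\mathcal N}$ such that
$$\mathbb E_\theta\,\psi(\lambda,y)\le|\mathcal N|\sigma\quad\text{for all }y.\tag{5}$$
Put $t_C=(\mathbb E_\theta\,\mu_C(\lambda)-B_C)^+/B_C$. In (5), take $y_C=P\sigma/B_C$ if $t_C>0$ and $y_C=0$ otherwise. This gives
$$\sum_{C\in\mathcal N}(P\sigma t_C-\sigma)\le\mathbb E_\theta\sum_{C\in\mathcal N}\lambda_C(\mu_C(\lambda)-B_C).\tag{6}$$

Now define $Q$. Use the join $J$. *Independently for each child* $W$, draw $\lambda$ from $\theta$ and then draw $Q_W^\lambda$. The interfaces $s_W$ do not depend on $\lambda$, so the result is always a partial plan.

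For each $C\in\mathcal N$ the variables $X_{C,W}$ are independent and $\mathbb EX_C=\mathbb E_\theta\,\mu_C(\lambda)$. So Lemma 4.3 applies.

Apart from the terms $\rho_C$ of the new tours, $\hat c(Q)+p\cdot\ell(Q)$ is a constant plus a sum of terms that each depend on one child. The expectation of this part is the same as if a single $\lambda$ had been drawn for all children. The induction hypothesis therefore gives
$$\mathbb E[\hat c(Q)+p\cdot\ell(Q)]\le\mathbb E_\theta\Big[\Phi(J,\lambda)-\sum_{C\in\mathcal N}\lambda_C(\mu_C(\lambda)-B_C)\Big]+\sum_{C\in\mathcal N}(\mathbb E\rho_C-f_C).$$
By Lemma 4.3 and (6), the right hand side is at most $\mathbb E_\theta\,\Phi(J,\lambda)\le F(U,s,p)$. $\square$

**Lemma 6.3.** *A plan with $\hat c\le F^*$ can be found deterministically in polynomial time.*

*Proof.* It is enough to impose (5) at the at most $2^{N_2}$ extreme points $y$. This gives a linear system for $\theta$ with a constant number of constraints besides non-negativity. We take a basic solution, which has constant support.

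Working from the leaves upwards, store $J$, $\theta$ and the expected loads of the visitors for each entry. By Cramer's rule, each stored number is obtained by a constant number of arithmetic operations from numbers stored one level below and from data of $O_\varepsilon(\log n)$ bits. Encoding lengths therefore grow by a constant factor per level. There are $O_\varepsilon(\log n)$ levels, so they remain polynomial.

Unfold the recursive definition of the random plan for the root into a tree of possible draws. It has constant branching and depth $O_\varepsilon(\log n)$, so its size is polynomial.

On this tree, the distribution of each load is computed by mixtures and convolutions. Each $\mathbb E\rho_C$ is then a sum over at most $(n+1)^{2^{dH}}$ joint values of independent loads. All probabilities have a common denominator of polynomial encoding length, namely the product of the denominators in the tree. Thus $\mathbb E\hat c$ is computable in polynomial time, and this remains true when some draws have been fixed.

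Fix the draws one at a time from the root downwards, each time minimising the conditional expectation of $\hat c$. By Lemma 6.2, the final plan has $\hat c\le F^*$. $\square$

*Proof of Theorem 2.1.* By Theorem 4.4 and Lemma 6.1, $F^*\le(1+O(\varepsilon))\mathrm{OPT}$ in the rounded instance. Lemmas 6.3 and 4.2 produce a feasible solution of cost at most $F^*$, and Lemma 2.2 transfers it to the original instance. There are polynomially many scalings and pairs $(\Lambda,a)$, and each step takes polynomial time. $\square$

## 7 Conclusion

We have given a deterministic PTAS for the RSAP on complete graphs with Euclidean costs in the plane, for an arbitrary ring bound and any spur penalty $b\ge1$. The same algorithm handles the ring only problem in every fixed dimension. Its main ingredients are a joint encoding of the crossings of logarithmically many tours and a recurrence that alternates between choosing a design and choosing prices.

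We have not treated finite spur penalties when $d\ge3$. The only step that fails is the polynomial bound on the number of profiles in Lemma 4.1. We also leave open whether the running time can be reduced to $f(\varepsilon)\,n^{O(1)}$.

## Appendix - Complexity of the Euclidean RSAP

**Proposition A.1.** *Fix $R\ge3$ and $b\in[2,\infty]$. Unless $\mathrm P=\mathrm{NP}$, the Euclidean RSAP has no fully polynomial time approximation scheme in the plane, and no PTAS when $d$ is part of the input.*

*Proof.* Take a Euclidean TSP instance with $k\ge3$ cities and optimum $\mathrm{TSP}$. Add two further points within distance $\delta$ of each city. Using the resulting triangles as local rings and an optimal tour of the cities as the tertiary ring gives $\mathrm{OPT}\le\mathrm{TSP}+4k\delta$.

Conversely, take any RSAP solution. Its local rings, its tertiary ring and two copies of each spur form a connected multigraph with even degrees. Since $b\ge2$, shortcutting an Euler tour gives a tour of the cities whose length is at most the cost of the solution.

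We may take $\delta$ exponentially small, so either kind of scheme for the RSAP gives the same kind for the TSP. The TSP is strongly NP-hard in the plane (Garey et al., 1976; Papadimitriou, 1977). In logarithmic dimension it is NP-hard to approximate within some constant greater than one (Trevisan, 2000). $\square$
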